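# A short proof of the oracle property in a class of single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu, Qian and Lin (2011) select variables in a single-index model by an adaptive lasso regression of the estimated response density on the predictors. We give a short, self-contained proof of their main theorem, the oracle property in fixed dimension. One leave-one-out variance bound reduces the score to a sum of i.i.d. terms, and one elimination in the optimality equations gives both the exact zeros and the limit law. We keep their linearity condition, moment condition and penalty rates. The response density need only be bounded, and the bandwidth need only satisfy $h\to0$ and $nh\to\infty$. The original statement needs two repairs. We correct its covariance formula, and we make explicit the requirement that the limiting slope be nonzero, which we show cannot be dropped.

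**Keywords** Adaptive lasso · Dimension reduction · Efron–Stein inequality · Oracle property · Single-index model

## 1 Introduction

Let a scalar response $Y$ depend on a $p$-dimensional predictor $X$ through the model of Li and Duan (1989) and Li (1991),

$$Y=G(\eta^TX,e), \tag{1}$$

where $G$ is unknown, $\eta\neq0$, and $e$ is independent of $X$. Throughout, $p$ is fixed, $E(X)=0$, and $\Sigma=\mathrm{Cov}(X)$ is positive definite. We also assume the linearity condition

$$E(X\mid\eta^TX)=\Sigma\eta\,\eta^TX/(\eta^T\Sigma\eta). \tag{2}$$

The aim is to recover the direction of $\eta$ and its support $\mathcal A=\{j:\eta_j\ne0\}$.

Zhu, Qian and Lin (2011), hereafter ZQL, replace each response by the value of a kernel density estimate at that response and then apply the adaptive lasso of Zou (2006). Their main result, Theorem 3, asserts two properties.

(P1) The selected set equals $\mathcal A$ with probability tending to one.

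(P2) The coefficients on $\mathcal A$ are asymptotically normal at rate $\sqrt n$, with the covariance that would be obtained if $\mathcal A$ were known.

Their proof is the only one we know for this estimator. It projects two U-statistics with the help of lemmas of Zhu and Zhu (2007), invokes uniform kernel approximations of Zhu and Fang (1996), and verifies the Lindeberg condition. Following Zou (2006), it then uses the epi-convergence theory of Geyer (1994) and Knight and Fu (2000), and ends with a separate argument for selection.

A shorter route can be assembled from work on related problems. The kernel statistic can be treated by a Hoeffding decomposition, as in Powell et al. (1989) and, most closely, Giné and Nickl (2008, Theorem 1). For the penalty, one can first derive a convergence rate from the objective function and then insert it into the optimality conditions, as Amann and Schneider (2018) do in the linear model.

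The proof below also dispenses with the decomposition and the preliminary rate. It has two steps.

1. Subtract the limiting linear statistic from the kernel statistic. The terms that involve one given observation then form the error of an ordinary kernel estimate. Its mean square, which tends to zero, controls the entire remainder.
2. Eliminate the active coordinates from the optimality equations. What is left forces the inactive coordinates to vanish, and back-substitution gives the limit law.

Beyond elementary measure theory and Slutsky's lemma, we use only the i.i.d. central limit theorem and the $L^2$ convergence of approximate identities.

The individual devices are not new. Step 1 uses the inequality of Efron and Stein (1981), whose short martingale proof we include (see Boucheron et al. 2013, Theorem 3.1). Leave-one-out control of remainders is familiar in normal approximation (Chen and Shao 2007), and our two elementary kernel bounds have counterparts in Giné and Nickl (2008). The elimination in Step 2 is used by van de Geer and Bühlmann (2009) to study the irrepresentable condition for the lasso. Our contribution is to obtain the whole theorem from these two steps, under weaker regularity conditions and with the correct covariance.

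Section 2 treats the unpenalized estimator. Section 3 states the oracle theorem and compares it with the original statement. The proofs are in the Appendix.

## 2 Recovering the direction

Write $K_h(\cdot)=K(\cdot/h)/h$ for a kernel $K$ and a nonrandom bandwidth $h=h_n>0$. We use four conditions.

1. $Y$ has a density $f$ bounded by a constant $M$.
2. $E\|X\|^4<\infty$.
3. $K$ is a symmetric probability density with $\int K^2<\infty$.
4. $h\to0$ and $nh\to\infty$.

Let $f_h=K_h*f$, and define

$$\beta_0=\Sigma^{-1}E[Xf_h(Y)],\qquad \beta_*=\Sigma^{-1}E[Xf(Y)].$$

Since $E(X)=0$, the vector $\beta_0$ is the target defined by ZQL. It depends on $n$ through $h$. The first theorem is their Theorem 1, supplemented by the limit as $h\to0$. Its argument goes back to Li and Duan (1989) and Li (1991).

**Theorem 1** *Under (1), (2) and Conditions 1–4, there are scalars $c_h$ and $c$ such that $\beta_0=c_h\eta$, $\beta_*=c\eta$ and $c_h\to c$.*

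Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Let $\boldsymbol X$ be the matrix with rows $(x_i-\bar x)^T$, and let $\boldsymbol F$ be the vector with entries

$$F_i=\frac1n\sum_{j=1}^nK_h(y_i-y_j)-\frac1{n^2}\sum_{k,j=1}^nK_h(y_k-y_j).$$

The matrix $S=\boldsymbol X^T\boldsymbol X/n$ converges in probability to $\Sigma$, so we may work on the event that it is positive definite. The least squares estimator and the score are

$$\widehat\beta_0=(\boldsymbol X^T\boldsymbol X)^{-1}\boldsymbol X^T\boldsymbol F,\qquad Z=n^{-1/2}\boldsymbol X^T(\boldsymbol F-\boldsymbol X\beta_0).$$

Put $\theta=E f(Y)$ and

$$\psi=\{X+E(X\mid Y)\}f(Y)-\theta X-XX^T\beta_*,\qquad \Omega=\mathrm{Cov}(\psi). \tag{3}$$

**Theorem 2** *Under Conditions 1–4, $Z\to_dN(0,\Omega)$. Consequently,*

$$\sqrt n(\widehat\beta_0-\beta_0)=S^{-1}Z\to_dN(0,\Sigma^{-1}\Omega\Sigma^{-1}).$$

No smoothness of $f$ or of $E(X\mid Y=y)$ is required. Condition 4 is weaker than ZQL's requirement $nh^2\to\infty$. For estimators of $\int f^2$, the gap between these two rates is due to the diagonal terms of the double sum (Cattaneo and Jansson 2019). Here those terms cancel because the predictors are centered.

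## 3 The adaptive lasso estimator

### 3.1 The penalized criterion

Let $\widetilde\beta$ be any estimator with $\sqrt n(\widetilde\beta-\beta_0)=O_p(1)$. By Theorem 2, $\widehat\beta_0$ is one such choice. Given $\gamma>0$ and a nonrandom sequence $\lambda_n>0$, set $\widehat w_j=|\widetilde\beta_j|^{-\gamma}$ and

$$\widehat\beta_n=\arg\min_b\Big\{\|\boldsymbol F-\boldsymbol Xb\|^2+\lambda_n\sum_{j=1}^p\widehat w_j|b_j|\Big\}. \tag{4}$$

An infinite weight forces $b_j=0$, with the convention $\infty\cdot0=0$. The minimizer exists and is unique when $S$ is positive definite.

### 3.2 The oracle properties

Let $\mathcal A_n=\{j:\widehat\beta_{nj}\ne0\}$. Index sets used as subscripts denote subvectors and submatrices. The oracle estimator $\widehat\beta^{\rm or}$ is the least squares coefficient of $\boldsymbol F$ on the columns of $\boldsymbol X$ indexed by $\mathcal A$.

**Theorem 3** (Oracle properties) *Assume (1), (2), Conditions 1–4 and $\beta_*\ne0$. If $\lambda_n/\sqrt n\to0$ and $\lambda_nn^{(\gamma-1)/2}\to\infty$, then:*

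1. *$P(\mathcal A_n=\mathcal A)\to1$.*
2. *$\sqrt n(\widehat\beta_{n,\mathcal A}-\widehat\beta^{\rm or})\to_p0$, and*

$$\sqrt n(\widehat\beta_{n,\mathcal A}-\beta_{0,\mathcal A})\to_dN\big(0,\ \Sigma_{\mathcal{AA}}^{-1}\Omega_{\mathcal{AA}}\Sigma_{\mathcal{AA}}^{-1}\big). \tag{5}$$

### 3.3 Relation to the original statement

This subsection explains why Theorem 3 gives (P1) and (P2) at full strength. Nothing in it is needed for the proofs.

*Regularity conditions.* ZQL assume $|f''|\le L$, finite fourth moments, a continuous symmetric density $K$ supported on $[-1,1]$, $h\to0$ and $nh^2\to\infty$. Taylor's formula gives

$$1\ge\int_{-1}^1f(y+t)\,dt\ge2f(y)-L/3,$$

so $f$ is bounded. Their conditions therefore imply Conditions 1–4. The penalty rates are unchanged.

*The nonzero slope.* ZQL define $\mathcal A$ as the common support of $\beta_0$ and $\eta$, which presupposes a nonzero slope. The form of this assumption that their theorem needs is $\beta_*\ne0$.

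Indeed, take any model satisfying their conditions with $\beta_*=0$, and use the admissible bandwidth $h=n^{-1/3}$. Since $|f_h-f|\le Lh^2/2$, we have $\sqrt n\beta_0\to0$. Hence $\sqrt n\widetilde\beta=O_p(1)$, and $\lambda_n\widehat w_j/\sqrt n\to_p\infty$ for every $j$. On the other hand,

$$n^{-1/2}\boldsymbol X^T\boldsymbol F=Z+S\sqrt n\beta_0=O_p(1).$$

Thus $b=0$ satisfies the optimality conditions for (4) with probability tending to one, and $P(\mathcal A_n=\emptyset)\to1$. So (P1) holds over the whole bandwidth range claimed by ZQL if and only if $\beta_*\neq0$.

*The covariance.* With $E(X)=0$ and $\beta_0$ replaced by its limit, the matrix printed in ZQL's Theorem 3 is $\mathrm{Cov}(\psi+2\theta X)_{\mathcal{AA}}$. It lacks the factors $\Sigma_{\mathcal{AA}}^{-1}$ and has the opposite sign on $\theta X$. Both the inverse matrix and the correct sign appear at intermediate stages of their Appendix.

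The two formulas do differ. If $X\sim N(0,I_p)$, the third moments of $X$ vanish, and

$$\mathrm{Var}(\psi_j+2\theta X_j)-\mathrm{Var}(\psi_j)=4\theta\,E\big[\{X_j^2+[E(X_j\mid Y)]^2\}f(Y)\big]>0.$$

For a concrete case, take $Y=\exp(\eta^TX+e)$ with centered normal $e$, which is ZQL's model (14). The lognormal density has a bounded second derivative. If $\varphi$ and $s^2$ denote the density and variance of $\log Y$, then $c=s^{-2}\int te^{-t}\varphi(t)^2\,dt<0$, so Theorem 3 applies. The printed formula must therefore be replaced by (5). By part 2 of Theorem 3, (5) is the covariance obtained when the true submodel is known, as (P2) requires.

## Appendix

We use the following standard fact (Folland 1999, Theorem 8.14(a)): if $K$ is integrable with $\int K=1$ and $q\in L^2(\mathbb R)$, then $\|K_h*q-q\|_2\to0$ as $h\to0$. Since $f\le M$, it gives

$$E[(K_h*q-q)(Y)^2]\le M\|K_h*q-q\|_2^2\to0. \tag{6}$$

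Taking $q=f$ shows that $f_h(Y)\to f(Y)$ in probability. As $0\le f_h\le M$, dominated convergence yields

$$E[V^2\{f_h(Y)-f(Y)\}^2]\to0\quad\text{whenever }EV^2<\infty. \tag{7}$$

In particular, $\beta_0\to\beta_*$ and $Ef_h(Y)\to\theta$.

*Proof of Theorem 1* By independence, $E(X\mid\eta^TX,e)=E(X\mid\eta^TX)$. Hence (1) and (2) give, for every bounded measurable function $t$,

$$\Sigma^{-1}E[Xt(Y)]=\eta\,E[\eta^TX\,t(Y)]/(\eta^T\Sigma\eta).$$

Take $t=f_h$ and $t=f$, and recall that $\beta_0\to\beta_*$. □

*Proof of Theorem 2* Let $V$ be a coordinate of $X$ or the constant $1$, with sample values $v_i$. Put $q(y)=E(V\mid Y=y)f(y)$, so that $\int q^2\le M\,EV^2$. Define

$$U(V)=\frac1{n(n-1)}\sum_{i\ne j}v_iK_h(y_i-y_j),\qquad \phi_i=v_if(y_i)+q(y_i).$$

Then $EU(V)=E[Vf_h(Y)]$. We claim that

$$\sqrt n\{U(V)-EU(V)\}=\frac1{\sqrt n}\sum_{i=1}^n(\phi_i-E\phi_i)+o_p(1). \tag{8}$$

It suffices to show that $R=nU(V)-\sum_i\phi_i$ has variance $o(n)$. All its terms are square integrable, since $f\le M$ and

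$$E[v_1^2K_h(y_1-y_2)^2]\le Mh^{-1}EV^2\int K^2. \tag{9}$$

By the symmetry of $K$, the terms of $R$ that involve observation $i$ sum to

$$D_i=\frac1{n-1}\sum_{j\ne i}(v_i+v_j)K_h(y_i-y_j)-\phi_i.$$

Let $E_i$ denote conditional expectation given the first $i$ observations. The operators $\Pi_i=E_i-E_{i-1}$ are mutually orthogonal projections in $L^2$. Moreover $\Pi_i(R-D_i)=0$, because the observations are independent and $R-D_i$ does not involve the $i$th. Therefore

$$\mathrm{Var}(R)=\sum_iE[(\Pi_iR)^2]=\sum_iE[(\Pi_iD_i)^2]\le nE[D_1^2].$$

Given the first observation, $D_1$ is an average of $n-1$ i.i.d. terms. By (9), its expected conditional variance is $O\{1/(nh)\}$. Its conditional mean is

$$v_1(f_h-f)(y_1)+(K_h*q-q)(y_1),$$

which tends to zero in $L^2$ by (6) and (7). Thus $E[D_1^2]\to0$, and (8) follows.

Now write $U(X)$ for the vector with entries $U(X_j)$. Since $\sum_i(x_i-\bar x)=0$, both the centering constant in $\boldsymbol F$ and the diagonal terms $K_h(0)$ drop out of $\boldsymbol X^T\boldsymbol F$. This leaves

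$$\boldsymbol X^T\boldsymbol F/n=(1-1/n)\{U(X)-\bar x\,U(1)\}.$$

We have $EU(X)=\Sigma\beta_0$, and (8) gives $U(X)=O_p(1)$ and $U(1)\to_p\theta$. Hence

$$Z=\sqrt n\{U(X)-EU(X)\}-\theta\sqrt n\,\bar x-\sqrt n(S-\Sigma)\beta_0+o_p(1).$$

Insert (8), $S=n^{-1}\sum_ix_ix_i^T-\bar x\bar x^T$ and $\beta_0\to\beta_*$. With $\psi_i$ the value of $\psi$ in (3) at observation $i$, we obtain

$$Z=\frac1{\sqrt n}\sum_{i=1}^n(\psi_i-E\psi)+o_p(1).$$

The $\psi_i$ are i.i.d., do not depend on $n$, and are square integrable by Conditions 1 and 2. The central limit theorem completes the proof. □

*Proof of Theorem 3* Let $\mathcal B=\mathcal A^c$ and $a_j=\lambda_n\widehat w_j/(2\sqrt n)$. By Theorem 1, $\beta_{0,\mathcal B}=0$ for every $n$, while $\widetilde\beta_j\to_pc\eta_j\ne0$ for $j\in\mathcal A$. As in Zou (2006), the penalty rates give

$$a_j\to_p0\quad(j\in\mathcal A),\qquad a_j=\frac{\lambda_nn^{(\gamma-1)/2}}{2|\sqrt n\widetilde\beta_j|^\gamma}\to_p\infty\quad(j\in\mathcal B). \tag{10}$$

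Put $u=\sqrt n(\widehat\beta_n-\beta_0)$ and $g=n^{-1/2}\boldsymbol X^T(\boldsymbol F-\boldsymbol X\widehat\beta_n)=Z-Su$. Optimality of $\widehat\beta_n$ in coordinate $j$ of (4) says that

$$|g_j|\le a_j,\qquad g_j\widehat\beta_{nj}=a_j|\widehat\beta_{nj}|.$$

Thus $g_{\mathcal A}=o_p(1)$, and $g_ju_j=a_j|u_j|$ for $j\in\mathcal B$. Solve the $\mathcal A$-rows of $g=Z-Su$ for $u_{\mathcal A}$ and substitute into the $\mathcal B$-rows:

$$u_{\mathcal A}=S_{\mathcal{AA}}^{-1}(Z_{\mathcal A}-g_{\mathcal A}-S_{\mathcal{AB}}u_{\mathcal B}),\qquad g_{\mathcal B}=r-Cu_{\mathcal B}. \tag{11}$$

Here $C=S_{\mathcal{BB}}-S_{\mathcal{BA}}S_{\mathcal{AA}}^{-1}S_{\mathcal{AB}}$ is a Schur complement of $S$, hence positive definite, and

$$r=Z_{\mathcal B}-S_{\mathcal{BA}}S_{\mathcal{AA}}^{-1}(Z_{\mathcal A}-g_{\mathcal A})=O_p(1)$$

by Theorem 2. If $\mathcal B$ is empty, these terms are absent. Multiplying the second equation in (11) by $u_{\mathcal B}^T$ gives

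$$\sum_{j\in\mathcal B}a_j|u_j|\le\sum_{j\in\mathcal B}|r_j||u_j|.$$

By (10), with probability tending to one $a_j>|r_j|$ for every $j\in\mathcal B$. On that event the inequality forces $u_{\mathcal B}=0$, that is, $\widehat\beta_{n,\mathcal B}=0$. The first equation in (11) now gives

$$u_{\mathcal A}=S_{\mathcal{AA}}^{-1}Z_{\mathcal A}+o_p(1)=\sqrt n(\widehat\beta^{\rm or}-\beta_{0,\mathcal A})+o_p(1).$$

With Theorem 2, this proves part 2. It also shows that $\widehat\beta_{nj}\to_pc\eta_j\ne0$ for each $j\in\mathcal A$, which completes part 1. □
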